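# Sample optimal tomography of quantum Markov chains and quantum Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of $n$ quantum systems is a Markov chain if each system is conditionally independent of the earlier ones given its predecessor. Gao and Yu determined the sample complexity of learning such a state for $n=3$, up to logarithms. For general $n$ they proved the upper bound $\tilde O(n^2\max_i d_i^2d_{i+1}^2/\delta)$, where $d_i$ are the local dimensions and $\delta$ is the infidelity.

We show that the squared errors of the marginals add, up to a universal constant. The inequality holds on every directed acyclic graph and tolerates nonzero conditional mutual information. It leads to the following sample complexities, with no hidden logarithms.

- Quantum Markov chains of any length take $\Theta(\sum_i d_i^2d_{i+1}^2/\delta)$ copies.
- Approximately Markov states on any known graph take $\Theta(\sum_v D_v^2/\delta)$ copies, where $D_v$ is the joint dimension of $v$ and its parents.
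- Approximately Markov states of $n$ qudits on an unknown graph of in-degree $k\le n/4$ take $\Theta(n(d^{2k+2}+k\ln n)/\delta)$ copies.

For trace distance $\epsilon$, the same bounds hold with $\epsilon^2$ in place of $\delta$.

## 1 Introduction

Quantum state tomography is the task of turning copies of an unknown state into a classical description of it. In dimension $d$ it takes $\Theta(d^2/\epsilon^2)$ copies for trace distance $\epsilon$ [HHJ+17, OW16] and $\Theta(d^2/\delta)$ copies for infidelity $\delta$ [PSW25, PSTW25]. These numbers are exponential in the number of parties, so tomography of a large system must rely on structure.

The structure considered here is conditional independence. Let $G$ be a directed acyclic graph on systems $1,\dots,n$ of dimensions $d_v\ge2$, numbered so that the parents $\mathrm{pa}(v)$ lie in $[v-1]=\{1,\dots,v-1\}$. We call $\Lambda_v=\mathrm{pa}(v)\cup\{v\}$ the *family* of $v$, and put
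$$D_v=\prod_{u\in\Lambda_v}d_u,\qquad P_G=\sum_vD_v^2,$$
$$I_G(\rho)=\sum_vS(v|\mathrm{pa}(v))_\rho-S(\rho)=\sum_vI\big(v:[v-1]\setminus\mathrm{pa}(v)\,\big|\,\mathrm{pa}(v)\big)_\rho\ \ge0 .$$
The quantity $I_G$ is the gap in the Markov entropy decomposition of Poulin and Hastings [PH11]. States with $I_G=0$ are the *quantum Bayesian networks* on $G$ [LZ26]. For a path they are the quantum Markov chains. A state with small $I_G$ need not be close to one with $I_G=0$ [ILW08, CSW12], so the approximate case does not reduce to the exact one.

Gao and Yu [GY22] proved a dimension-free continuity bound for the Petz map. They deduced that tripartite chains have sample complexity $\tilde\Theta((d_A^2+d_C^2)d_B^2/\delta)$, and that $\tilde O(n^2\max_id_i^2d_{i+1}^2/\delta)$ copies suffice for $n$ parties. Inserting the algorithm of [PSTW25] into their proof removes the logarithms. The factor $n^2$ remains, because the proof adds $n$ distances and then squares the sum.

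For classical Bayesian networks, Daskalakis and Pan [DP17] avoid this loss by proving that the squared Hellinger distance is subadditive. The closest quantum result is due to Kim [Kim14]: if $\rho$ and $\sigma$ agree on every family, then $\frac14\|\rho-\sigma\|_1^2\le I_G(\rho)+I_G(\sigma)$. If their marginals differ by $\eta$ in trace norm, his bound acquires a term of order $\eta\ln(d_v/\eta)$ per vertex. Optimal tomography needs a quadratic term.

### 1.1 Our results

We study the following question.

*How many copies of a state with small $I_G$ are needed to estimate it to expected infidelity $\delta$, or expected trace distance $\epsilon$?*

Collective measurements are allowed. Constants are universal unless stated otherwise, and $\delta$ is below a universal constant. Every sample complexity stated for infidelity $\delta$ also holds for trace distance $\epsilon=\sqrt{2\delta}$.

**Theorem 1.** *For every $G$ and $N$ there is an estimator on $N$ copies such that, for every state $\rho$,*
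$$\mathbb E\,[1-F(\rho,\hat\rho)]\le4I_G(\rho)+90\,P_G/N .$$
*Moreover, the following hold.*

*(a) For every $G$ and $C\delta^{3/2}\le\gamma\le\delta/8$, the class $\{I_G\le\gamma\}$ has sample complexity $\Theta(P_G/\delta)$.*

*(b) The class $\{I_G=0\}$ requires $\Omega(\sum_{v\in U}D_v^2/\delta)$ copies for every set $U$ of vertices with pairwise disjoint families. On graphs of bounded degree its sample complexity is therefore $\Theta(P_G/\delta)$, with a lower constant depending on the degree.*

The path gives the complete answer for the problem of [GY22].

**Corollary 2.** *Tomography of $n$-partite quantum Markov chains has sample complexity*
$$\Theta\Big(\frac1\delta\sum_{i=1}^{n-1}d_i^2d_{i+1}^2\Big)\ \text{ in infidelity},\qquad\Theta\Big(\frac1{\epsilon^2}\sum_{i=1}^{n-1}d_i^2d_{i+1}^2\Big)\ \text{ in trace distance}.$$

The learner may also be ignorant of the graph.

*What does it cost to know only that each vertex has at most $k$ parents?*

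Let $I_{(k)}(\rho)$ be the minimum of $I_G(\rho)$ over all such graphs, with any ordering of the systems.

**Theorem 3.** *Let all $d_v=d$ and $1\le k\le n/4$. There is an estimator on $N$ copies such that, for every $\rho$,*
$$\mathbb E\,[1-F(\rho,\hat\rho)]\le56\,I_{(k)}(\rho)+O\Big(\frac{n(d^{2k+2}+k\ln n)}N\Big).$$
*For $C\delta^{3/2}\le\gamma\le\delta/112$, the class $\{I_{(k)}\le\gamma\}$ has sample complexity $\Theta(n(d^{2k+2}+k\ln n)/\delta)$. The class $\{I_{(k)}=0\}$ requires $\Omega(n(d^{2k+2}/k+k\ln n)/\delta)$ copies, which is tight for each fixed $k$.*

Both theorems rest on a quantum version of the inequality of Daskalakis and Pan. Write $h(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|_2$.

**Theorem 4.** *For every $G$ and all states $\rho,\sigma$,*
$$h^2(\rho,\sigma)\le43\sum_vh^2(\rho_{\Lambda_v},\sigma_{\Lambda_v})+4I_G(\rho)+4I_G(\sigma).$$

Kim's entropic argument would give such a bound with the Jensen–Shannon divergences of the marginals on the right. For nearby pure states these are of order $h^2\ln(1/h)$, so a different proof is needed.

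Our results concern the number of copies, and we make no claim about running time. For exact networks of unbounded degree, a gap can remain between our upper and lower bounds.

## 2 Preliminaries

### 2.1 Norms and fidelity

Logarithms are natural, and $S(\rho\|\sigma)$ is the relative entropy. Tensor factors equal to the identity are omitted. The fidelity is $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$. We use the standard relations
$$2(1-F)\le h^2\le2(1-F^2),\qquad\tfrac12\|\rho-\sigma\|_1\le\sqrt{2(1-F)},\tag{1}$$
and the fact that $h$ does not increase under partial trace. By (1) and Jensen's inequality, it suffices to prove upper bounds for $h^2$ and lower bounds for trace distance.

### 2.2 Previous results

**Lemma 2.1** ([TWZ25, PSTW25, Hay98])**.** *In dimension $d$, there is an estimator on $N$ copies with $\mathbb E\,h^2(\rho,\hat\rho)\le2d^2/N$ for every $\rho$.*

Indeed, the channel of [PSTW25, Theorem 1.1] turns $\rho^{\otimes N}$ into $N$ copies of a random purification in dimension $d^2$. Hayashi's measurement estimates it with mean squared overlap $(N+1)/(N+d^2)$. A partial trace gives $\mathbb E[1-F^2]\le d^2/N$, and (1) applies.

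**Lemma 2.2** ([AY81])**.** *For all matrices $X,Y$, we have $\|\,|X|-|Y|\,\|_2\le\sqrt2\,\|X-Y\|_2$.*

### 2.3 Petz maps and Markov chains

In [GY22], an $n$-partite chain is defined by the identity
$$\rho=\mathcal N_{n-1}\circ\cdots\circ\mathcal N_2(\rho_{1,2}),\qquad\mathcal N_i(X)=\rho_{i,i+1}^{1/2}\rho_i^{-1/2}X\rho_i^{-1/2}\rho_{i,i+1}^{1/2}.$$

**Lemma 2.3.** *This identity holds if and only if $I_G(\rho)=0$ for the path $G$.*

*Proof.* Petz's theorem [Pet86] gives the "if" direction and the case $n=3$. For the converse with $n\ge4$, put $\eta=\mathcal N_{n-2}\circ\cdots\circ\mathcal N_2(\rho_{1,2})$ and $\mathcal T=\operatorname{tr}_n\circ\,\mathcal N_{n-1}$. Then $\rho_{[n-1]}=\mathcal T(\eta)$. The marginal of $\eta$ on its last two sites is $\rho_{n-2,n-1}$, so $\mathcal T$ fixes this marginal.

The fixed points of a channel form a space $\bigoplus_j\mathcal B(\mathcal L_j)\otimes\xi_j$, for certain states $\xi_j$ [Wol12, Theorem 6.14]. Hence $\rho_{n-2,n-1}=\bigoplus_jY_j\otimes\xi_j$. Every output of $\mathcal N_{n-2}$ then has this form and is fixed by $\mathcal T$. Thus $\eta=\rho_{[n-1]}$ and $\rho=\mathcal N_{n-1}(\rho_{[n-1]})$. The last term of $I_G(\rho)$ vanishes, and induction gives the rest. ∎

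## 3 Continuity of approximately Markov states

We construct an overlap between two states that decreases only by a second order term when one system is added. Its variational form goes back to Pusz and Woronowicz [PW75]. The use of complex powers to control recovery errors follows [Wil15, JRS+18].

### 3.1 Useful lemmata

**Lemma 3.1.** *Let $\psi$ be entire and bounded on the strip $0\le\operatorname{Re}z\le\frac12$, with $|\psi|\le1$ on both boundary lines. Suppose $\psi(0)=1$ and $\psi'(0)=-\kappa\in\mathbb R$. Then $u=1-\operatorname{Re}\psi$ satisfies*
$$u(\tfrac14)\le\int_{\mathbb R}\Big(\frac{u(it)}{\sinh^2\pi t}+\frac{u(\frac12+it)}{\cosh^2\pi t}\Big)dt\le\frac\kappa\pi .$$

*Proof.* For $0<x<\frac12$, the Poisson formula for the strip reads
$$u(x)=\int_{\mathbb R}\Big(\frac{u(it)\sin2\pi x}{\cosh2\pi t-\cos2\pi x}+\frac{u(\frac12+it)\sin2\pi x}{\cosh2\pi t+\cos2\pi x}\Big)dt .$$
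The integrand is nonnegative. Dividing by $x$ and applying Fatou's lemma as $x\to0$ gives the second inequality. For the first, take $x=\frac14$ and use $\cosh2\pi t=\cosh^2\pi t+\sinh^2\pi t$. ∎

For a full-rank state $\sigma=\sigma_{ABC}$, define
$$W_\sigma(z)=\sigma_{BC}^z\sigma_B^{-z},\qquad E_\sigma(z)=\sigma^z-W_\sigma(z)\sigma_{AB}^z .$$
If $\operatorname{Re}z=\frac12$, then $\operatorname{tr}_CW_\sigma(z)^\dagger W_\sigma(z)=1_B$. So $Y\mapsto W_\sigma(z)Y$ is a Hilbert–Schmidt isometry from operators on $AB$ to operators on $ABC$, and likewise from $B$ to $BC$.

**Lemma 3.2.** *Put*
$$\alpha_\sigma=\frac\pi2\int_{\mathbb R}\frac{\|\sigma^{1/2}E_\sigma(it)\|_2^2}{\sinh^2\pi t}dt,\qquad\beta_\sigma=\frac\pi2\int_{\mathbb R}\frac{\|E_\sigma(\frac12+it)\|_2^2}{\cosh^2\pi t}dt .$$
*Then $\alpha_\sigma+\beta_\sigma\le I(A:C|B)_\sigma$.*

*Proof.* Let $\psi(z)=\operatorname{tr}\sigma^{1-z}W_\sigma(z)\sigma_{AB}^z$. Then $\psi(0)=1$ and $\psi'(0)=-I(A:C|B)_\sigma$.

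At $z=it$, $\psi(z)$ is the inner product of the unit vectors $\sigma^{1/2}\sigma^{z}$ and $\sigma^{1/2}W_\sigma(z)\sigma_{AB}^{z}$. At $z=\frac12+it$, it is the inner product of the unit vectors $\sigma^z$ and $W_\sigma(z)\sigma_{AB}^z$. In both cases $|\psi|\le1$, and $2-2\operatorname{Re}\psi$ is the squared distance between the two vectors. Apply Lemma 3.1. ∎

The next estimate adapts the key lemma of [GY22] to complex powers.

**Lemma 3.3.** *For full-rank $\rho,\sigma$ on $ABC$ and $\operatorname{Re}z=\frac12$,*
$$\|\rho^z-W_\sigma(z)\rho_{AB}^z\|_2\le\|E_\rho(z)\|_2+4|z|\,h(\rho_{BC},\sigma_{BC}).$$

*Proof.* It suffices to bound $\|(W_\rho(z)-W_\sigma(z))\rho_{AB}^z\|_2$. Tracing out $A$ shows that this equals the norm on $BC$ of
$$(W_\rho(z)-W_\sigma(z))\rho_B^z=(\rho_{BC}^z-\sigma_{BC}^z)+W_\sigma(z)(\sigma_B^z-\rho_B^z).$$
The function $x\mapsto x^{2z}$ is $2|z|$-Lipschitz on $(0,\infty)$. Expanding in the two eigenbases therefore gives $\|\xi^z-\zeta^z\|_2\le2|z|\,h(\xi,\zeta)$ for full-rank states $\xi,\zeta$. Now use the isometry property and the monotonicity of $h$. ∎

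### 3.2 Continuity for tripartite states

For full-rank states and $s>0$, define
$$Q_s(\rho,\sigma)=\min_X\Big(\|\sigma^{1/2}X\|_2^2+s\|(1-X)\rho^{1/2}\|_2^2\Big),\qquad\mathcal A(\rho,\sigma)=\int_0^\infty\frac{Q_s(\rho,\sigma)}{s(1+s)}\,ds,$$
where $X$ ranges over all matrices.

Write $\rho=\sum_jp_j|e_j\rangle\langle e_j|$, $\sigma=\sum_iq_i|f_i\rangle\langle f_i|$ and $c_{ij}=\langle f_i|e_j\rangle$. The minimization separates over matrix entries, and the minimizer is given by $\langle f_i|X_s|e_j\rangle=c_{ij}\,sp_j/(sp_j+q_i)$. Mellin inversion of $1/(1+x)$ gives
$$X_s=\frac1{2i}\int_{\operatorname{Re}z=1/2}s^z\sigma^{-z}\rho^z\,\frac{dz}{\sin\pi z}.\tag{2}$$
Since the logarithmic mean is at least the geometric mean, we also have
$$\mathcal A(\rho,\sigma)=\sum_{i,j}|c_{ij}|^2\,\frac{p_jq_i\ln(p_j/q_i)}{p_j-q_i}\le\operatorname{tr}\rho^{1/2}\sigma^{1/2}=1-\tfrac12h^2(\rho,\sigma).\tag{3}$$

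**Theorem 3.4.** *For full-rank $\rho,\sigma$ on $ABC$,*
$$\mathcal A(\rho_{AB},\sigma_{AB})-\mathcal A(\rho,\sigma)\le\tfrac{64}3h^2(\rho_{BC},\sigma_{BC})+2I(A:C|B)_\rho+2I(A:C|B)_\sigma .$$

*Proof.* Let $X_s$ and $X_s'$ be the minimizers on $ABC$ and $AB$. The objective on $ABC$ takes the value $Q_s(\rho_{AB},\sigma_{AB})$ at $X_s'\otimes1_C$. It is quadratic with minimum at $X_s$, so
$$Q_s(\rho_{AB},\sigma_{AB})-Q_s(\rho,\sigma)=\|\sigma^{1/2}(X_s-X_s')\|_2^2+s\|(X_s-X_s')\rho^{1/2}\|_2^2 .$$
The minimizer for $Q_{1/s}(\sigma,\rho)$ is $1-X_s^\dagger$, and likewise on $AB$. Substituting $s\mapsto1/s$ in the integral of the second term yields
$$\mathcal A(\rho_{AB},\sigma_{AB})-\mathcal A(\rho,\sigma)=\Delta(\rho,\sigma)+\Delta(\sigma,\rho),\qquad\Delta(\rho,\sigma)=\int_0^\infty\frac{\|\sigma^{1/2}(X_s-X_s')\|_2^2}{1+s}\,\frac{ds}s .\tag{4}$$

By (2),
$$\sigma^{1/2}(X_s-X_s')=\frac1{2i}\int_{\operatorname{Re}z=1/2}s^z\,\frac{f(z)-g(z)}{\sin\pi z}\,dz,$$
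where
$$f(z)=\sigma^{1/2-z}\big(\rho^z-W_\sigma(z)\rho_{AB}^z\big),\qquad g(z)=\sigma^{1/2-z}E_\sigma(z)\,\sigma_{AB}^{-z}\rho_{AB}^z .$$
The function $g$ is entire, bounded on the strip, and zero at $z=0$. We may therefore move its contour to $\operatorname{Re}z=0$. With $s=e^\lambda$, this gives $\sigma^{1/2}(X_s-X_s')=s^{1/2}a(\lambda)-b(\lambda)$, where
$$a(\lambda)=\frac12\int_{\mathbb R}e^{i\lambda t}\frac{f(\frac12+it)}{\cosh\pi t}dt,\qquad b(\lambda)=\frac1{2i}\int_{\mathbb R}e^{i\lambda t}\frac{g(it)}{\sinh\pi t}dt .$$
We have $\|s^{1/2}a-b\|_2^2\le(1+s)(\|a\|_2^2+\|b\|_2^2)$. Plancherel's theorem then gives
$$\Delta(\rho,\sigma)\le\frac\pi2\int_{\mathbb R}\frac{\|f(\frac12+it)\|_2^2}{\cosh^2\pi t}dt+\frac\pi2\int_{\mathbb R}\frac{\|g(it)\|_2^2}{\sinh^2\pi t}dt .$$

Imaginary powers of states are unitary, so the second term equals $\alpha_\sigma$. For the first, Lemma 3.3 gives
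$$\|f(\tfrac12+it)\|_2^2\le2\|E_\rho(\tfrac12+it)\|_2^2+32(\tfrac14+t^2)\,h^2(\rho_{BC},\sigma_{BC}).$$
Since $\int_{\mathbb R}(\frac14+t^2)\cosh^{-2}(\pi t)\,dt=\frac2{3\pi}$, we obtain
$$\Delta(\rho,\sigma)\le2\beta_\rho+\alpha_\sigma+\tfrac{32}3h^2(\rho_{BC},\sigma_{BC}).$$
Add the same bound with $\rho$ and $\sigma$ exchanged, and use (4) and Lemma 3.2. ∎

### 3.3 Continuity for multipartite states

*Proof of Theorem 4.* Both sides are continuous, so we may assume full rank. For each $v$, apply Theorem 3.4 to the marginals on $[v]$, with $C=\{v\}$, $B=\mathrm{pa}(v)$ and $A=[v-1]\setminus\mathrm{pa}(v)$. The left sides telescope, and $\mathcal A=1$ on the empty system. Hence
$$1-\mathcal A(\rho,\sigma)\le\tfrac{64}3\sum_vh^2(\rho_{\Lambda_v},\sigma_{\Lambda_v})+2I_G(\rho)+2I_G(\sigma).$$
The theorem follows from (3). ∎

## 4 Tomography on a known graph

### 4.1 Upper bound

A system can belong to many families, so we cannot in general run Lemma 2.1 on all families at once. We use the pretty good measurement (PGM), which is nearly optimal for all of them simultaneously. The next lemma is a form of the Barnum–Knill argument [BK02] and of its extension by Mishra, Lami and Wilde [MLW25]. See [ABR25] for its bearing on incompatible measurements, and [JHL26, GPS+26] for uses of the PGM in shadow tomography.

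Let $\mathcal E=\{p_\theta,\rho_\theta\}$ be a finite ensemble of full-rank states. Put $\omega_\theta=p_\theta\rho_\theta^{\otimes N}$ and $\omega=\sum_\theta\omega_\theta$. The PGM has elements $\omega^{-1/2}\omega_{\theta'}\omega^{-1/2}$. The label $\theta$ and the outcome $\theta'$ have joint law $\operatorname{tr}(\omega_\theta\omega^{-1/2}\omega_{\theta'}\omega^{-1/2})$, and both marginals are $p$.

**Lemma 4.1.** *Let $\xi_\theta$ be arbitrary target states, and put*
$$T=\sum_\theta\omega_\theta\otimes\xi_\theta^{1/2},\qquad K=\omega^{-1/4}T\omega^{-1/4},\qquad e=1-\|K\|_2^2 .$$
*The PGM satisfies $\mathbb E\,h^2(\xi_\theta,\xi_{\theta'})=2e$. Every estimator on $N$ copies satisfies $\mathbb E\,h^2(\xi_\theta,\hat\xi)\ge e$.*

*Proof.* Expanding gives $\|K\|_2^2=\mathbb E\operatorname{tr}\xi_\theta^{1/2}\xi_{\theta'}^{1/2}$, which is the first claim.

For a POVM $\{M_j\}$ with outputs $\hat\xi_j$, put $R=\sum_j\omega^{1/4}M_j\omega^{1/4}\otimes\hat\xi_j^{1/2}$, with an integral if the outcomes are continuous. Then
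$$\|R\|_2^2\le\sum_{j,l}\operatorname{tr}(\omega^{1/2}M_j\omega^{1/2}M_l)=1 .$$
The expected loss is $2-2\operatorname{tr}KR\ge2-2\|K\|_2\ge e$. ∎

Let $b_N(\mathcal E)$ be the infimum of $\mathbb E\,h^2(\rho_\theta,\hat\rho)$ over estimators on $N$ copies. It does not increase with $N$.

**Lemma 4.2.** *Let $\phi$ be a continuous function on states. Suppose $b_N(\mathcal E)\le\sum_\theta p_\theta\phi(\rho_\theta)$ for every finite full-rank ensemble. Then for each $\eta>0$ there is an estimator with $\mathbb E\,h^2(\rho,\hat\rho)\le\phi(\rho)+\eta$ for all $\rho$.*

*Proof.* Restrict inputs and outputs to a finite net of full-rank states. The quantity $\mathbb E[h^2-\phi]$ is affine in the prior and in the POVM, and both range over compact convex sets. The minimax theorem therefore applies. The loss is uniformly continuous, and the expected loss is continuous in $\rho$ uniformly over estimators. So a sufficiently fine net costs at most $\eta$. ∎

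*Proof of the upper bound in Theorem 1.* Given an ensemble, use the following estimator.

- Apply the PGM to the $N$ copies, obtaining $\theta'$.
- Output $\rho_{\theta'}$.

Apply Lemma 4.1 with $\xi_\theta=(\rho_\theta)_{\Lambda_v}$, and compare with the estimator of Lemma 2.1 on $\Lambda_v$. The PGM does not depend on the targets, so for every $v$,
$$\mathbb E\,h^2\big((\rho_\theta)_{\Lambda_v},(\rho_{\theta'})_{\Lambda_v}\big)\le4D_v^2/N .$$
Since $\theta$ and $\theta'$ have the same law, Theorem 4 gives
$$b_N(\mathcal E)\le8\sum_\theta p_\theta I_G(\rho_\theta)+172\,P_G/N.\tag{5}$$
Lemma 4.2 and (1) give the stated bound. If $I_G(\rho)\le\delta/8$, then $\lceil180P_G/\delta\rceil$ copies suffice. ∎

**Remark.** Suppose the families split into $\chi$ classes of pairwise disjoint sets. For a chain, $\chi=2$. Then measurements on the families suffice. Spend $N/\chi$ copies on each class to obtain estimates $\xi_v$ from Lemma 2.1. Output a minimizer of $4I_G(\sigma)+86\sum_vh^2(\sigma_{\Lambda_v},\xi_v)$. Theorem 4 and the triangle inequality give $\mathbb E\,h^2\le8I_G(\rho)+344\chi P_G/N$.

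### 4.2 Lower bound

Let $D=\prod_vd_v$, $\tau=\operatorname{tr}/D$ and $|X|_p=\tau(|X|^p)^{1/p}$.

**Lemma 4.3.** *Consider $M\ge4$ Hermitian operators with $|H|_4\le C$ and $|H-H'|_2\ge c$ for $H\ne H'$. Let $\rho_H=(1+Y_H)/D$ be states with $|Y_H-aH|_2\le Ca^2$. For sufficiently small $a$, estimating these states to expected trace distance $c'a$ requires $\Omega(a^{-2}\ln M)$ copies. The constants depend only on $c$ and $C$.*

*Proof.* Hölder's inequality $|X|_2^3\le|X|_1|X|_4^2$ gives $|H-H'|_1\ge c^3/(2C)^2$. For small $a$, the states are therefore at pairwise trace distance at least $8c'a$, for some constant $c'>0$. By Markov's inequality, the estimator identifies $H$ with probability at least $3/4$.

The Holevo information of $N$ copies is at most
$$N\max_HS(\rho_H\|1/D)\le N\max_H|Y_H|_2^2=O(Na^2).$$
By Fano's inequality it is at least $\frac34\ln M-\ln2\ge\frac14\ln M$. ∎

Let $V_v$ be the real space of Hermitian operators that act on $\Lambda_v$ and have zero partial trace over $v$. Its dimension is $(1-d_v^{-2})D_v^2\ge\frac34D_v^2$. These spaces are mutually orthogonal, because $V_u$ acts trivially on $v$ when $u<v$.

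**Lemma 4.4.** *Let $U$ be a nonempty set of vertices and $m=\sum_{v\in U}\dim V_v$. There are at least $4^m$ operators $H=\sum_{v\in U}H_v$, with $H_v\in V_v$, such that*
$$|H|_4\le C,\qquad\sum_v\|H_v\|_\infty^2\le C,\qquad|H-H'|_2\ge c\quad(H\ne H').$$

*Proof.* Combine $\tau$-orthonormal bases of the $V_v$ into a list $B_1,\dots,B_m$. Let $H=m^{-1/2}\sum_jg_jB_j$, with independent standard Gaussians $g_j$.

Each $V_v$ is invariant under conjugation by product unitaries. So $\sum_jB_j^2$ commutes with all of them, and hence equals $m\cdot1$. Wick's formula and $\tau(B_iB_jB_iB_j)\le\tau(B_i^2B_j^2)$ give $\mathbb E\,\tau(H^4)\le3$.

Next, $\sqrt m\,H_v$ is distributed as $Z-\operatorname{tr}_vZ\otimes1_v/d_v$, where $Z$ is a $D_v\times D_v$ GUE matrix with entries of variance $D_v$. The standard bound $\mathbb E\|Z\|_\infty^2=O(D_v^2)$ gives $\mathbb E\sum_v\|H_v\|_\infty^2=O(1)$. Thus, for a large constant $C$, the first two conditions hold with probability at least $\frac12$.

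Any $|\cdot|_2$-ball of radius $c$ has probability at most $(2\pi)^{-m/2}(2\pi ec^2)^{m/2}=(c\sqrt e)^m$. Take $c=1/(8\sqrt e)$. A maximal $c$-separated set of operators satisfying the first two conditions has at least $8^m/2\ge4^m$ elements. ∎

*Proof of Theorem 1(b).* Apply Lemma 4.4 to $U$, and for small $a$ let
$$\rho_H=D^{-1}\prod_{v\in U}(1+aH_v).$$
This is a tensor product over disjoint families, with the remaining systems maximally mixed. For $v\in U$, the marginal on $\mathrm{pa}(v)$ is maximally mixed. For $w\notin U$, use $S(w|\mathrm{pa}(w))\le\ln d_w$. Together these give
$$\sum_wS(w|\mathrm{pa}(w))\le\ln D+\sum_{v\in U}\big(S(\Lambda_v)-\ln D_v\big)=S(\rho_H).$$
Hence $I_G(\rho_H)=0$.

Products of the $H_v$ over distinct subsets of $U$ are orthogonal. With $x=a^2|H|_2^2$, it follows that $|Y_H-aH|_2^2\le e^x-1-x=O(a^4)$. Lemma 4.3 with $a=\epsilon/c'$ gives the lower bound.

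If every vertex has total degree at most $r$, each family meets at most $(r+1)^2$ families, itself included. Greedy coloring gives a set $U$ with $\sum_{v\in U}D_v^2\ge P_G/(r+1)^2$. ∎

Corollary 2 follows from Lemma 2.3 and Theorem 1, taking $U$ to be the even or the odd vertices of the path.

*Proof of Theorem 1(a).* Apply Lemma 4.4 to all vertices, and put
$$\rho_H=\frac{(1+aH/2)^2}{D(1+\beta)},\qquad\beta=\frac{a^2|H|_2^2}4 .$$
Since $|H^2|_2=|H|_4^2=O(1)$, we have $|Y_H-aH|_2=O(a^2)$. Lemma 4.3 with $a=\epsilon/c'$ gives the lower bound $\Omega(P_G/\epsilon^2)$ for these states. It remains to prove $I_G(\rho_H)=O(a^3)$. We start from
$$I_G(\rho_H)=S(\rho_H\|1/D)-\sum_v\big(\ln d_v-S(v|\mathrm{pa}(v))\big).\tag{6}$$

For all real $y$, we have $(1+y)^2\ln\big((1+y)^2\big)\le2y+3y^2+O(|y|^3)$. As $\tau(H)=0$, this gives
$$S(\rho_H\|1/D)\le\frac{3\beta+O(a^3)}{1+\beta}-\ln(1+\beta)=2\beta+O(a^3).$$

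The state $(1+aH_v)/D_v$ on $\Lambda_v$ has a maximally mixed marginal on $\mathrm{pa}(v)$. Monotonicity of the relative entropy to this state under $\operatorname{tr}_v$ gives
$$\ln d_v-S(v|\mathrm{pa}(v))\ge\operatorname{tr}\rho_H\ln(1+aH_v).$$
Now use $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$, together with
$$\operatorname{tr}\rho_HH=a|H|_2^2+O(a^2),\qquad\operatorname{tr}\rho_HH_v^2\le|H_v|_2^2+|Y_H|_1\|H_v\|_\infty^2 .$$
We have $\sum_v|H_v|_2^2=|H|_2^2$, $|Y_H|_1=O(a)$ and $\sum_v\|H_v\|_\infty^2=O(1)$. So the sum in (6) is at least $\frac12a^2|H|_2^2-O(a^3)=2\beta-O(a^3)$. Hence $I_G(\rho_H)=O(a^3)=O(\delta^{3/2})$. ∎

## 5 Tomography on an unknown graph

### 5.1 Upper bound

Classically, one can fit every graph on the same samples and then choose among the fits, as in [CDKS17]. Quantum estimators for different graphs need not be compatible. We instead show that withholding the graph from the learner increases the Bayes risk only slightly. The use of the chain rule for this purpose follows the classical argument of Yang and Barron [YB99].

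**Lemma 5.1.** *Partition a finite full-rank ensemble $\mathcal E$ into at most $M$ subensembles $\mathcal E_g$, of probabilities $p_g>0$. Then*
$$b_{2N}(\mathcal E)\le14\sum_gp_g\,b_N(\mathcal E_g)+\frac{6\ln M}N .$$

*Proof.* Let $\Gamma$ be a classical register holding $g$. Let $Y$ hold $m$ copies and $X$ one further copy. By the chain rule, the quantities $I(\Gamma:X|Y)$ sum over $m$ to at most $\ln M$. Fix $m$ with $N\le m<2N$ and
$$J:=I(\Gamma:X|Y)\le(\ln M)/N .$$

With $\omega_\theta=p_\theta\rho_\theta^{\otimes m}$, define
$$\omega_g=\sum_{\theta\in g}\omega_\theta,\qquad T_g=\sum_{\theta\in g}\omega_\theta\otimes\rho_\theta^{1/2},\qquad\mu_g=\sum_{\theta\in g}\omega_\theta\otimes\rho_\theta .$$
Let $\omega,T,\mu$ be their sums over $g$. Put $K_g=\omega_g^{-1/4}T_g\omega_g^{-1/4}\ge0$ and $K=\omega^{-1/4}T\omega^{-1/4}$. Regard $\mathbf k=(K_g)_g$ and $\mathbf u=(\mu_g^{1/2})_g$ as vectors in a direct sum of Hilbert–Schmidt spaces. Lemma 4.1 gives
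$$b_{2N}(\mathcal E)\le2(1-\|K\|_2^2),\qquad e':=1-\|\mathbf k\|^2\le\sum_gp_g\,b_N(\mathcal E_g).\tag{7}$$
Moreover $K=\Phi\mathbf k$, where
$$\Phi\big((Z_g)_g\big)=\sum_g\omega^{-1/4}\omega_g^{1/4}Z_g\,\omega_g^{1/4}\omega^{-1/4}.$$

*Step 1: $\Phi$ is a contraction.* Consider the maps
$$Z\mapsto\big(\omega_g^z\omega^{-z}Z\,\omega^{z-1/2}\omega_g^{1/2-z}\big)_g .$$
They are isometries when $\operatorname{Re}z\in\{0,\frac12\}$, because $\sum_g\omega_g=\omega$. At $z=\frac14$ the map is $\Phi^*$. The claim follows from the three-lines theorem.

*Step 2: $1-\|\Phi\mathbf u\|_2^2\le4J/\pi$.* Let
$$\psi(z)=\sum_g\operatorname{tr}\Big[\mu_g^{1-2z}\,\big(\omega_g^z\omega^{-z}\mu^z\big)\big(\mu^z\omega^{-z}\omega_g^z\big)\Big].$$
On $\operatorname{Re}z=0$, each summand is the trace of $\mu_g$ times a unitary. On $\operatorname{Re}z=\frac12$, the operator $\mu_g^{1-2z}$ is unitary, and each parenthesized family is a unit vector in the direct sum. So $|\psi|\le1$ on both lines. Also $\psi(0)=1$ and
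$$\psi'(0)=2\sum_g\operatorname{tr}\mu_g(-\ln\mu_g+\ln\omega_g-\ln\omega+\ln\mu)=-2J .$$
By Lemma 3.1,
$$\|\Phi\mathbf u\|_2\ge\operatorname{tr}(\mu^{1/2}\Phi\mathbf u)=\psi(\tfrac14)\ge1-2J/\pi .$$
The claim follows from $1-x^2\le2(1-x)$.

*Step 3: $\|\mathbf k-\mathbf u\|^2\le3e'$.* Put $L_g=T_g\omega_g^{-1/2}=\omega_g^{1/4}K_g\omega_g^{-1/4}$. We have
$$\begin{pmatrix}\mu_g&T_g\\T_g&\omega_g\otimes1\end{pmatrix}=\sum_{\theta\in g}\omega_\theta\otimes\begin{pmatrix}\rho_\theta&\rho_\theta^{1/2}\\\rho_\theta^{1/2}&1\end{pmatrix}\ge0 .$$
Taking the Schur complement gives $L_gL_g^\dagger\le\mu_g$. Hence $|L_g^\dagger|\le\mu_g^{1/2}$, and so
$$\|\mu_g^{1/2}-|L_g^\dagger|\|_2^2\le\operatorname{tr}\mu_g-\|L_g\|_2^2 .$$

In an eigenbasis of $\omega_g\otimes1$, the entries $(i,j)$ and $(j,i)$ of $L_g$ are those of the Hermitian matrix $K_g$ multiplied by reciprocal positive numbers. Therefore $\operatorname{tr}K_gL_g\ge\|K_g\|_2^2$. Lemma 2.2 now gives
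$$\||L_g^\dagger|-K_g\|_2^2\le2\|L_g-K_g\|_2^2\le2\big(\|L_g\|_2^2-\|K_g\|_2^2\big).$$
Since $(\sqrt x+\sqrt{2y})^2\le3(x+y)$, these two bounds imply $\|\mu_g^{1/2}-K_g\|_2^2\le3(\operatorname{tr}\mu_g-\|K_g\|_2^2)$. Summing over $g$ proves the claim.

By Step 1, $q(\mathbf x)=\|\mathbf x\|^2-\|\Phi\mathbf x\|_2^2$ is a nonnegative quadratic form bounded by $\|\mathbf x\|^2$. Steps 2 and 3 give
$$1-\|K\|_2^2=e'+q(\mathbf k)\le e'+2q(\mathbf u)+2\|\mathbf k-\mathbf u\|^2\le7e'+3J .$$
The lemma follows from (7). ∎

*Proof of the upper bound in Theorem 3.* There are at most $n^{kn}$ graphs of in-degree at most $k$, and each has $P_G\le nd^{2k+2}$. Partition an ensemble by assigning to each $\rho_\theta$ a graph that minimizes $I_G(\rho_\theta)$. Lemma 5.1 and (5) give
$$b_{2N}(\mathcal E)\le112\sum_\theta p_\theta I_{(k)}(\rho_\theta)+\frac{2408\,nd^{2k+2}+6kn\ln n}N .$$
Apply Lemma 4.2 and (1). ∎

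### 5.2 Lower bound

*Proof of the lower bounds in Theorem 3.* First take the graph in which the parents of each vertex are the (at most) $k$ vertices just before it. It has $P_G\ge(n-k)d^{2k+2}$, and it has $\lfloor n/(k+1)\rfloor$ disjoint families of size $k+1$. Theorem 1 gives $\Omega(nd^{2k+2}/\epsilon^2)$ for the approximate class and $\Omega(nd^{2k+2}/(k\epsilon^2))$ for the exact class.

The remaining term comes from a standard packing of classical networks. Put $\ell=\lceil n/2\rceil$, $r=n-\ell\ge2$ and $q=\binom\ell k\ge(n/2k)^k\ge2$. For $v>\ell$ and a $k$-subset $S\subseteq[\ell]$, let $\chi_{v,S}$ be the diagonal operator with entries
$$\chi_{v,S}(x)=\cos\Big(\frac{2\pi}d\Big(x_v+\sum_{u\in S}x_u\Big)\Big),\qquad x\in\mathbb Z_d^n .$$
These operators are mutually orthogonal, and $|\chi_{v,S}|_2^2\ge\frac12$.

By the Gilbert–Varshamov bound, there are at least $\max\{4,q^{r/4}\}$ words $(S_v)_{v>\ell}$ that pairwise differ in at least $r/8$ positions. For $r\le8$ one takes all words. For each word, put
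$$H=r^{-1/2}\sum_{v>\ell}\chi_{v,S_v},\qquad\rho_H=D^{-1}\prod_{v>\ell}\big(1+ar^{-1/2}\chi_{v,S_v}\big).$$
The state $\rho_H$ is a classical Bayesian network with $\mathrm{pa}(v)=S_v$, so $I_{(k)}(\rho_H)=0$.

For uniform $x$, the variables $\chi_{v,S_v}(x)$ are independent, centered and bounded by $1$. Hence $|H|_4^4\le3$ and $|Y_H-aH|_2=O(a^2)$. Distinct words satisfy $|H-H'|_2^2\ge\frac18$. Lemma 4.3 gives the lower bound $\Omega(nk\ln(n/2k)/\epsilon^2)$ for both classes.

Finally, $k\ln n=k\ln(n/2k)+k\ln2k$ and $k\ln2k\le d^{2k+2}/k$. Combining the two constructions proves the stated bounds. ∎
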